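# Exact k-means Clustering below the Exponent d(k−1)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the exact computation of an optimum $k$-means clustering of $n$ points in $\mathbb{R}^d$, for fixed $k$ and $d$. In general dimension, the published algorithms enumerate the cells of an arrangement, and for $k\ge3$ their exponents all exceed $d(k-1)$. We give a deterministic branch and bound algorithm that runs in time $O(n^{d(k-1)-\gamma_d k})$ for all $d\ge2$ and $k\ge3$, where $\gamma_d>0$ depends on the dimension only. Thus, in every fixed dimension, each cluster costs strictly less than $d$ in the exponent. For three, four and five clusters, the same algorithm runs in time $n^{d(k-1)-1}$, up to logarithmic factors. The bounds hold for arbitrary real inputs. They follow from a study of the directions in which two nearly optimal tuples of centers can differ.

*Keywords:* clustering, Voronoi diagrams, branch and bound, covering numbers

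## 1. Introduction

Let $S\subset\mathbb{R}^d$ be a set of $n>k$ points. The $k$-means problem asks for a partition of $S$ into clusters $S_1,\dots,S_k$, with means $\mu_1,\dots,\mu_k$, that minimizes

$$\sum_{i=1}^k\sum_{x\in S_i}|x-\mu_i|^2 .$$

We write $\mathrm{OPT}$ for the minimum. Two standard facts connect partitions with tuples of centers.

**Fact 1.** *If a finite set $A$ has mean $\mu$, then $\sum_{x\in A}|x-y|^2=\sum_{x\in A}|x-\mu|^2+|A|\,|\mu-y|^2$ for every $y$.*

**Fact 2.** *For $c=(c_1,\dots,c_k)\in\mathbb{R}^{dk}$ let $F(c)=\sum_{x\in S}\min_i|x-c_i|^2$. Then $\min F=\mathrm{OPT}$. The means of an optimal partition minimize $F$, and each point lies in the cluster of a nearest mean.*

Inaba, Katoh and Imai [2] solve the problem in time $O(n^{dk+1})$ by listing all the partitions that tuples of centers induce. Tîrnăucă, Gómez-Pérez, Balcázar and Montaña [1] list them through linear systems, in time $O(n^{k+(k-1)d+1})$. Our algorithm examines only the neighborhood of the tuples on which $F$ is nearly minimal, and most of the paper is spent showing that these tuples form a small set.

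**Theorem 1.** *For every $d\ge2$ there is $\gamma_d>0$ such that, for every fixed $k\ge3$, an optimum clustering of any $n$ points of $\mathbb{R}^d$ can be found deterministically in time*

$$O\big(n^{\,d(k-1)-\gamma_d k}\big).$$

*For $k\in\{3,4,5\}$ the time is $n^{d(k-1)-1}(\log n)^{O(1)}$. The number of optimal partitions obeys the same bounds.*

Earlier work is discussed at the end of Section 2. Section 3 presents the algorithm and shows that its exponent is below $d(k-1)$ for each $k\ge3$. Section 4 sharpens this for few clusters and for many clusters, which completes the proof.

## 2. Preliminaries and Related Work

We fix $d\ge2$ and $k\ge3$ and put $D=d(k-1)$. Time is counted on a real RAM with square roots. Unless we say otherwise, constants may depend on $d$ and $k$, and $\tilde O$ hides a constant power of $\log n$. A vector of $\mathbb{R}^{dk}$ is read as $k$ *blocks* from $\mathbb{R}^d$.

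For fixed $d$ and $k$, Matoušek's deterministic algorithm [7] finds in time $O(n\log^k n)$ a clustering of cost $V\le2\,\mathrm{OPT}$. Let $Q$ be the set of its means. We scale the input so that

$$V=20dkH_n,\qquad H_n=1+\tfrac12+\dots+\tfrac1n. \tag{1}$$

Given a tuple $c$, let $\sigma_c(x)$ be the index of a center nearest to $x$. The $i$-th *cell* is $\{x\in S:\sigma_c(x)=i\}$, and $n_i(c)$ is its size. No argument depends on the rule for breaking ties, so we may renumber the centers freely.

**Definition 1.** Let $G(\varepsilon)=\{c:F(c)\le\mathrm{OPT}+\varepsilon^2\}$. A *weight vector* is a tuple $w$ of $k$ powers of two in $[1,n]$. Its three largest entries are denoted $\omega_1\ge\omega_2\ge\omega_3$. We put

$$\|u\|^2=\sum_i w_i|u_i|^2,\qquad G_w(\varepsilon)=\{c\in G(\varepsilon): w_i/2\le n_i(c)\le4w_i\ \text{ for all } i\}.$$

Distances between tuples refer to $\|\cdot\|$ by default. Let $M_w(\varepsilon)$ be the maximum, over balls $B$ of radius one, of the least number of balls of radius $\varepsilon$ that cover $G_w(\varepsilon)\cap B$.

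At the price of a constant factor, the balls of a cover can be centered in the set they cover. We obtain covers by laying a grid on the orthogonal complement of a subspace:

**Fact 3.** *Let $Z$ lie in a ball of radius $r\ge\varepsilon$, and let $W$ be a subspace of codimension $q$. If $\|c-c'\|=O(\mathrm{dist}(c-c',W)+\varepsilon)$ for all $c,c'\in Z$, then $O((r/\varepsilon)^q)$ balls of radius $\varepsilon$ cover $Z$.*

We turn to earlier work. Besides the bound already quoted, [1] obtains $O(n^{d+2})$ for $k=2$ and $O(n^{3d})$ for $k=3$. Onn and Schulman [3] maximize a convex function of the part sums of $n$ vectors of $\mathbb{R}^e$ in $O(n^{e(k-1)-1})$ operations. Applied to the vectors $(x,1)$, their method solves $k$-means with exponent $D+k-2$.

Bai, Fomin and Xu [4] reach $n^{O(k/(\log k)^{2/3})}$ in the plane, which is better than Theorem 1 when $d=2$ and $k$ is very large. For $d\ge3$ they show that an exponent $o(dk)$ would give a corresponding algorithm for Multicolored Clique. This leaves the coefficient of $k$ as the natural quantity to improve. The algorithms of [5, 6] are subexponential in $n$ and address unbounded $k$.

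Several of our tools have precedents.

- Branch and bound on the centers is used as a practical method in [8].
- Lemma 1 is a merging and splitting argument in the style of [9].
- Lemma 2 adapts to nearly optimal tuples the bound of [5] on the number of points near the boundary of an optimal cluster. The underlying move is that of Hartigan's method [10].
- Deducing from an exchange inequality that optimizers lie on a Lipschitz graph is familiar from optimal transport [11].
- Lemma 7 ends with the usual count for porous sets [14].
- Lemma 9 uses the classical pigeonhole argument for almost collinear triples (see [12]). Its treatment of scales is in the spirit of a lemma of Benjamini and Schramm [13].

## 3. Finding the Optimal Clustering

### 3.1. Nearly Optimal Tuples

By Fact 1, moving a center to the mean of its cell saves at most $\varepsilon^2$ when $c\in G(\varepsilon)$. Hence

$$\Big|\sum_{\sigma_c(x)=i}(x-c_i)\Big|\le\varepsilon\sqrt{n_i(c)}. \tag{2}$$

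We show next that the centers of such a tuple are well separated, and that few points lie near a boundary between cells.

**Lemma 1.** *If $c\in G(1)$, then $n_i(c)\,|c_i-c_j|^2\ge1$ for all $i\ne j$.*

*Proof.* Let $\mathrm{OPT}'\ge\mathrm{OPT}$ be the optimum for $k-1$ clusters. In a partition attaining it, there are a cluster with mean $\mu$ and a signed coordinate vector $e$ such that the positive values $t_1\ge t_2\ge\cdots$ of $\langle x-\mu,e\rangle$ on that cluster satisfy $\sum_l t_l^2\ge\mathrm{OPT}/(2dk)\ge5H_n$. So $l\,t_l^2\ge5$ for some $l$. An extra center at $\mu+t_le$ saves at least $t_l^2$ on each of $l$ points. Therefore $\mathrm{OPT}'\ge\mathrm{OPT}+5$.

In particular no cell of $c$ is empty. Delete $c_i$ and give its cell, of mean $\mu_i$, to $c_j$. By Fact 1 and (2), the cost grows by at most $n_i(c)|\mu_i-c_j|^2\le2+2n_i(c)|c_i-c_j|^2$. Hence $5\le3+2n_i(c)|c_i-c_j|^2$. □

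**Lemma 2.** *Let $c\in G(\varepsilon)$, fix $i$, and put $m=n_i(c)\ge1$. Let $s\ge0$, and let $T\subseteq S$ have at most $m$ points. Suppose that each $x\in T$ has an index $q\neq i$ with*

$$\sigma_c(x)\in\{i,q\},\qquad \big||x-c_q|-|x-c_i|\big|\le s,\qquad |c_q-c_i|\ge3s.$$

*Then $L:=\sum_{x\in T}|x-c_i|\le96d^2sm+6d\varepsilon\sqrt m$.*

*Proof.* Each $x\in T$ has $|x-c_i|\ge|c_q-c_i|/3\ge s$. So switching $x$ between $c_i$ and $c_q$ costs at most $3s|x-c_i|$.

Give $x$ the sign $-$ if it is in the $i$-th cell, and $+$ otherwise. For some signed coordinate vector $e$ and some $T'\subseteq T$ we have $\sum_{x\in T'}\pm\langle x-c_i,e\rangle\ge L/(2d)$. We may assume $L>4d\varepsilon\sqrt m$. Switch the points of $T'$. The new $i$-th cluster has at most $2m$ points, and by (2) its vectors $x-c_i$ have a sum of length at least $L/(4d)$. Moving $c_i$ to its mean therefore saves at least $L^2/(32d^2m)$. The result cannot cost less than $\mathrm{OPT}$, so $L^2\le32d^2m(\varepsilon^2+3sL)$. The bound follows. □

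Call $x$ *$r$-doubtful at $b$ for the pair $\{i,j\}$* if $\sigma_b(x)\in\{i,j\}$ and

$$\big||x-b_i|-|x-b_j|\big|\le r\,(w_i^{-1/2}+w_j^{-1/2}).$$

If $\|c-b\|\le r$ and some $c_j$ with $j\ne\sigma_b(x)$ is nearest to $x$, then $x$ is $r$-doubtful at $b$ for $\{\sigma_b(x),j\}$.

**Corollary 1.** *There is a constant $r_0>0$ with the following property. If $r\le r_0$ and $b\in G_w(r)$, then $O(r\min\{w_i,w_j\})$ points are $r$-doubtful at $b$ for $\{i,j\}$. Consequently, if $\|c-b\|\le r$, the $i$-th cells of $b$ and $c$ differ in $O(rw_i)$ points.*

*Proof.* Let $w_i\le w_j$, $r\le1/12$ and $s=2r/\sqrt{w_i}$. Lemma 1 gives $|b_i-b_j|\ge1/(2\sqrt{w_i})\ge3s$, so doubtful points are at distance at least $1/(6\sqrt{w_i})$ from $b_i$. By Lemma 2, every set of at most $n_i(b)$ doubtful points has $O(rw_i)$ elements. For small $r$ this is less than $n_i(b)$, so the bound applies to the set of all of them. □

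### 3.2. The Algorithm

A *box* of weight $w$ is a set of tuples that forms an axis-parallel cube in the coordinates $\sqrt{w_i}\,c_i$. Its *radius* is half its diagonal. Each box carries a list of points. Every point not on the list has the same unique nearest center for all tuples in the box. For these points the box keeps only their number, their sum and the sum of their squared norms, cluster by cluster. So $F$ and the cell sizes at any tuple of the box can be computed in time linear in the length of the list.

Let $c^*$ be the tuple of means of an optimal partition, and choose $w$ with $w_i\le n_i(c^*)<2w_i$. Summing $\mathrm{dist}(c_i^*,Q)^2\le2|x-c^*_i|^2+2\,\mathrm{dist}(x,Q)^2$ over the $i$-th cell gives $w_i\,\mathrm{dist}(c_i^*,Q)^2\le4V$. Fix a small constant $\varepsilon_0\le r_0/2$. For each weight vector, cover the tuples satisfying these $k$ inequalities by boxes of radius $\varepsilon_0$. By (1), there are $\tilde O(1)$ such *initial boxes* in all.

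**Algorithm 1** (optimum clustering by subdivision)

1. Start with the initial boxes, each with list $S$. Set $\varepsilon=\varepsilon_0$ and $\varphi=\infty$.
2. While there are boxes:
   1. For each box, with midpoint $b$, move the listed points that are not $\varepsilon$-doubtful at $b$ into the sums, and set $\varphi=\min\{\varphi,F(b)\}$.
   2. For each box with an empty list, compute the cost of its partition and lower $\varphi$ to that cost if it is smaller. Record the midpoint if this is the cheapest partition so far. Delete the box.
   3. Delete each box with $F(b)>\varphi+2\varepsilon^2$, or with $n_i(b)\notin[w_i/2,4w_i]$ for some $i$.
   4. Split each surviving box into $2^{dk}$ equal boxes, which inherit its list and sums. Halve $\varepsilon$.
3. Return the cells of the midpoint recorded last.

**Proposition 1.** *Algorithm 1 evaluates every optimal partition. Its running time is*

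$$\tilde O\Big(n+\max_{w,\varepsilon}\ \varepsilon\,\omega_2\,M_w(\varepsilon)\Big),$$

*where $\varepsilon$ ranges over $\Omega(1/\omega_2)\le\varepsilon\le r_0$.*

*Proof.* Take $c^*$ and $w$ as above. A box of weight $w$ and radius $\varepsilon$ containing $c^*$ has $F(b)\le\mathrm{OPT}+2\varepsilon^2$, by Fact 1 and (2). Corollary 1, applied at $c^*$, shows that it passes the test on sizes if $\varepsilon_0$ is small. Since $\varphi\ge\mathrm{OPT}$, step 2.3 never deletes it. When its list becomes empty, its partition is the given optimal one, by Fact 2.

It follows that $\varphi\le\mathrm{OPT}+2\varepsilon^2$ whenever step 2.3 is reached. So the midpoints of the survivors lie in $G_w(2\varepsilon)$, and each initial box has $O(M_w(2\varepsilon))$ surviving descendants of radius $\varepsilon$. By Corollary 1 their lists have length $O(\varepsilon\omega_2)$, which also bounds the work on their children. These lists are nonempty, so $\varepsilon=\Omega(1/\omega_2)$ and there are $O(\log n)$ rounds. □

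From now on $\varepsilon$ lies in the range of Proposition 1, and our only task is to bound $M_w(\varepsilon)$.

### 3.3. Obtaining a Linear Problem

To a tuple $b\in G_w(\varepsilon)$ we attach the *masses* $m_i=n_i(b)$ and the linear reflections $R_{ij}=R_{ji}$ of $\mathbb{R}^d$ in the hyperplanes $(b_i-b_j)^\perp$. When working near $b$ we renumber so that $m_1\ge\dots\ge m_k$. Then $\omega_i/2\le m_i\le4\omega_i$ for $i\le3$. Put $\langle u,u'\rangle_m=\sum_i m_i\langle u_i,u_i'\rangle$. The norm $\|\cdot\|_m$ is within a factor two of $\|\cdot\|$.

The next definition, and Lemmas 3–8, make sense for arbitrary positive masses and arbitrary hyperplane reflections.

**Definition 2.** A *flow* is a family of vectors $g_{ij}\in\mathbb{R}^d$, $i\ne j$, with $g_{ji}=-R_{ij}g_{ij}$. Put

$$N_g(u)=\sum_{i<j}\big|\langle g_{ij},u_i\rangle+\langle g_{ji},u_j\rangle\big|.$$

A nonzero $h\in\mathbb{R}^{dk}$ is *$\eta$-extremal* if some flow satisfies $N_g(u)\le\|u\|_m$ for all $u$, and $N_g(h)\ge(1-\eta)\|h\|_m$.

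Since $N_g$ is a seminorm, extremality is stable:

**Fact 4.** *If $h$ is $\eta$-extremal and $\|h'-h\|_m\le\theta\|h\|_m$ with $\theta\le1/2$, then $h'$ is $(\eta+2\theta)$-extremal.*

**Proposition 2.** *Let $\varepsilon\le r\le r_0$ and $b,c,c'\in G_w(\varepsilon)$, with $c\ne c'$ both within distance $r$ of $b$. Then $c-c'$ is $O(r+\varepsilon^2/\|c-c'\|^2)$-extremal for the masses and reflections of $b$.*

*Proof.* Every nonzero vector is $1$-extremal, so we may assume that $r$ and $\varepsilon/\|c-c'\|$ are small. Write $c=a+h$ and $c'=a-h$, and put $\bar m_i=(n_i(c)+n_i(c'))/2$. By Corollary 1, $\bar m_i=(1+O(r))m_i$. For a point $x$ with $\sigma_c(x)=i$ and $\sigma_{c'}(x)=j$, let

$$\ell_x(u)=\langle x-a_i,u_i\rangle-\langle x-a_j,u_j\rangle.$$

Put $N(u)=\sum_x|\ell_x(u)|$ and $F_0=\sum_x(|x-a_i|^2+|x-a_j|^2)$. We may serve $x$ by center $i$ in one of the tuples $a\pm u$, and by center $j$ in the other, in whichever order is cheaper. Expanding the squares gives

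$$2\,\mathrm{OPT}\le F_0+2\|u\|_{\bar m}^2-2N(u),\qquad F(c)+F(c')\ge F_0+2\|h\|_{\bar m}^2-2N(h).$$

Let $\Lambda=\max N(u)/\|u\|_{\bar m}$, and take for $u$ a maximizer of norm $\Lambda/2$. As $F(c)+F(c')\le2\,\mathrm{OPT}+2\varepsilon^2$, we get

$$N(h)\ge\|h\|_{\bar m}^2+\Lambda^2/4-\varepsilon^2\ge\Lambda\|h\|_{\bar m}-\varepsilon^2 .$$

The first inequality also gives $\Lambda\|h\|_{\bar m}\ge\|h\|^2_{\bar m}/2$. Hence

$$N(h)\ge\big(1-2\varepsilon^2/\|h\|_{\bar m}^2\big)\,\Lambda\|h\|_{\bar m}. \tag{3}$$

It remains to replace $N$ by a flow. Only points with $i\ne j$ contribute. For such a point put $\rho_x=|x-b_i|+|x-b_j|$. By Lemma 1, the centers with indices $i,j$ in $c$, $c'$ and $a$ are within $O(r|b_i-b_j|)$ of those in $b$. Hence $\big||x-b_i|-|x-b_j|\big|=O(r|b_i-b_j|)$, and

$$|R_{ij}(x-b_i)-(x-b_j)|=\frac{\big||x-b_i|^2-|x-b_j|^2\big|}{|b_i-b_j|}=O(r\rho_x).$$

Thus $\ell_x(u)$ differs from $\tilde\ell_x(u)=\langle x-b_i,u_i\rangle-\langle R_{ij}(x-b_i),u_j\rangle$ by $O(r\rho_x(|u_i|+|u_j|))$. Also $\rho_x\le3\min\{|x-a_i|,|x-a_j|\}$.

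Evaluating $N$ on the $d$ coordinate vectors of block $i$ shows that the sum of $|x-a_i|$, over the points entering or leaving cell $i$, is at most $d\Lambda\sqrt{\bar m_i}$. So the errors add up to $O(r\Lambda\|u\|_m)$.

Multiply each $\tilde\ell_x$ by a sign that makes it nonnegative at $h$, and add the forms belonging to each pair $\{i,j\}$. This gives a flow with $N_g(h)=\sum_x|\tilde\ell_x(h)|$ and $N_g(u)\le(1+O(r))\Lambda\|u\|_m$. Rescale it and use (3). □

**Corollary 2.** *There is a constant $\kappa>0$ with the following property. Let $0<\eta\le1$, $\varepsilon\le\kappa\eta$ and $b\in G_w(\varepsilon)$. Let $\Gamma\subseteq\mathbb{R}^{dk}$ contain no vector that is $\eta$-extremal for $b$. Then all $c,c'\in G_w(\varepsilon)$ within distance $\kappa\eta$ of $b$ satisfy*

$$\|c-c'\|\le\frac{\mathrm{dist}(c-c',\Gamma)+\varepsilon}{\kappa\eta}.$$

*Proof.* Otherwise Proposition 2 and Fact 4 give an $O(\kappa\eta)$-extremal vector in $\Gamma$. □

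We therefore look for large sets without extremal vectors. Let $W_1$ be the space of vectors supported on the first block.

**Lemma 3.** *No vector of $W_1$ is $\frac1{2k}$-extremal.*

*Proof.* Let $h=(v,0,\dots,0)\neq0$. Put $u_1=(1-1/k)v$ and $u_j=-R_{1j}v/k$ for $j>1$. The pairs $\{1,j\}$ contribute equally to $N_g(h)$ and $N_g(u)$, and the other pairs contribute nothing to $N_g(h)$. As $m_1$ is the largest mass, $N_g(h)\le\|u\|_m\le\sqrt{1-1/k}\,\|h\|_m$. □

With Corollary 2 and Fact 3, this gives a first estimate:

$$M_w(\varepsilon)=O(\varepsilon^{-D}). \tag{4}$$

To go below the exponent $D$ we need more information about extremal vectors. Given a flow and a set $T$ of pairs, put $p^T_i=\frac1{m_i}\sum_{j:\{i,j\}\in T}g_{ij}$. Write $p$ for $p^T$ when $T$ consists of all pairs.

**Lemma 4.** *Let $h$ be $\eta$-extremal, with $\eta\le1$ and $\|h\|_m=1$. Then there is a flow with $\|p\|_m\le1$, $\|p-h\|_m^2\le2\eta$, $|g_{ij}|^2\le\min\{m_i,m_j\}$, and*

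$$\langle p^T,p\rangle_m\ge\|p^T\|_m^2-\eta/2\quad\text{for every } T. \tag{5}$$

*In particular, taking one pair, or all the pairs that contain $i$,*

$$\langle g_{ij},p_i\rangle+\langle g_{ji},p_j\rangle\ge|g_{ij}|^2\Big(\frac1{m_i}+\frac1{m_j}\Big)-\frac\eta2, \tag{6}$$

$$\sum_{l\ne i}\Big(\langle g_{li},p_l\rangle-\frac{|g_{li}|^2}{m_l}\Big)\ge-\frac\eta2 . \tag{7}$$

*Proof.* Take the flow of Definition 2, and change its sign on some pairs so that $N_g(h)=\langle p,h\rangle_m$. For all $T$ and $u$ we have $\langle p-2p^T,u\rangle_m\le N_g(u)\le\|u\|_m$. So $\|p-2p^T\|_m\le1$, and in particular $\|p\|_m\le1$. Since $\langle p,h\rangle_m\ge1-\eta$, we get $\|p-h\|_m^2\le2\eta$ and $\|p\|_m^2\ge1-2\eta$. Expanding $\|p-2p^T\|_m^2\le1$ now gives (5). The bound on $|g_{ij}|=|g_{ji}|$ follows by evaluating $N_g$ on vectors with one nonzero block. □

### 3.4. Excluding One More Direction

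One further excluded direction saves a full factor $n$, even if the exclusion weakens as the clusters become unequal.

**Proposition 3.** *Fix $w$ and $\eta=\Omega(\sqrt{\omega_2\omega_3}/\omega_1)$. Suppose that for every $b\in G_w(r_0)$ some subspace $W\supset W_1$ of dimension $d+1$ contains no $\eta$-extremal vector. Then $\varepsilon\omega_2M_w(\varepsilon)=O(n^{D-1})$.*

*Proof.* We may assume $\eta\le1/(2k)$. We first show that

$$M_w(\varepsilon)=O\big(\eta^{-2}\varepsilon^{-(D-1)}\big). \tag{8}$$

For $\varepsilon>\kappa\eta$ this follows from (4). Otherwise, use (4) to cover $G_w(\varepsilon)\cap B$ by $O(\eta^{-D})$ balls of radius $\kappa\eta$ centered in $G_w(\varepsilon)$. Within one ball, a grid of side $\varepsilon$ on $W^\perp$ cuts the set into $O((\eta/\varepsilon)^{D-1})$ pieces. By Corollary 2, each piece has diameter $O(\varepsilon/\eta)$. Cut it into $O(1/\eta)$ slices of width $\varepsilon$ along the line $W\cap W_1^\perp$. By Corollary 2 for $W_1$, each slice has diameter $O(\varepsilon)$. This proves (8).

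Let $\varepsilon_1$ be a small constant times $1/\omega_3$. For $\varepsilon\ge\varepsilon_1$, (8) gives $\varepsilon\omega_2M_w(\varepsilon)=O(\omega_1^2\omega_3^{D-3})=O(n^{D-1})$.

For $\varepsilon<\varepsilon_1$, cover by $O(M_w(\varepsilon_1))$ balls of radius $\varepsilon_1$ centered in $G_w(\varepsilon)$. By Corollary 1, only the pair $\{1,2\}$ has $\varepsilon_1$-doubtful points at the center of such a ball. So the cells $3,\dots,k$ are constant on the ball. By (2), the corresponding blocks of two of its tuples from $G_w(\varepsilon)$ differ by $O(\varepsilon)$ in norm. Corollary 2 for $W_1$ then gives $\|c-c'\|=O(\sqrt{w_2}\,|c_2-c_2'|+\varepsilon)$. By Fact 3, $M_w(\varepsilon)=O(M_w(\varepsilon_1)(\varepsilon_1/\varepsilon)^d)$. Together with (8),

$$\varepsilon\omega_2M_w(\varepsilon)=O\big((\varepsilon\omega_2)^{1-d}\,\omega_1^2\,\omega_2^{d-1}\,\omega_3^{D-d-2}\big)=O(n^{D-1}),$$

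because $\varepsilon\omega_2=\Omega(1)$ and $D-d-2\ge0$. □

The extra direction comes from the fact that three reflections reverse orientation. The orthogonal map $R_{13}R_{23}R_{12}$ has determinant $-1$, so it has a unit eigenvector $\tau_1$ with eigenvalue $-1$. Put $\tau_2=-R_{12}\tau_1$ and $\tau_3=-R_{23}\tau_2$. For distinct $i,j\le3$ and every flow,

$$R_{ij}\tau_i=-\tau_j,\qquad\langle g_{ij},\tau_i\rangle=\langle g_{ji},\tau_j\rangle. \tag{9}$$

**Lemma 5.** *There is a constant $K$ such that, if $m_1\ge Km_3$, no vector*

$$h=\big(v,\ \lambda\tau_2/\sqrt{m_2},\ -\lambda\tau_3/\sqrt{m_3},\ 0,\dots,0\big),\qquad v\in\mathbb{R}^d,\ \lambda\in\mathbb{R},$$

*is $\eta$-extremal for $\eta=\sqrt{m_2m_3}/(Km_1)$.*

*Proof.* Suppose there are counterexamples with $K\to\infty$. The notation $o(\cdot)$ refers to this limit. Normalize $\|h\|_m=1$ and $\lambda\ge0$. By Lemma 3 and Fact 4, $\lambda$ stays bounded away from zero. Take the flow of Lemma 4 and put

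$$A=\frac{g_{12}}{\sqrt{m_2}},\quad B=\frac{g_{13}}{\sqrt{m_3}},\quad z=\sum_{j\ge4}g_{1j},\quad E=\sum_{l\ge3}|g_{2l}|^2+\sum_{l\ge4}|g_{3l}|^2.$$

Then $|A|,|B|\le1$. For $j\ge4$, (6) gives $|g_{1j}|^2/m_j\le\sqrt{m_j/m_1}+\sqrt{2\eta}+\eta/2=o(1)$. Hence $z=o(\sqrt{m_3})$.

Apply (7) with $i=2$ and with $i=3$. In the term $l=1$, substitute $m_1p_1=g_{12}+g_{13}+z$. In the other terms, use

$$\langle g_{li},p_l\rangle\le\langle g_{li},h_l\rangle+\frac{|g_{li}|^2}{2m_l}+\frac{m_l|p_l-h_l|^2}2 .$$

With $\xi=\langle g_{23},\tau_2\rangle=\langle g_{32},\tau_3\rangle$, we obtain

$$\frac{\langle g_{12},g_{13}+z\rangle}{m_1}-\frac{\lambda\xi}{\sqrt{m_3}}+\frac{3\eta}2\ge\sum_{l\ge3}\frac{|g_{2l}|^2}{2m_3},$$

$$\frac{\langle g_{13},g_{12}+z\rangle}{m_1}+\frac{\lambda\xi}{\sqrt{m_2}}+\frac{3\eta}2\ge\sum_{l\ge4}\frac{|g_{3l}|^2}{2m_3}.$$

Multiply the first inequality by $\beta=\sqrt{m_3/m_2}\le1$ and add the second, so that $\xi$ cancels. Dividing by $\sqrt{m_2m_3}/m_1$ yields

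$$(1+\beta)\langle A,B\rangle+o(1)\ge\frac{m_1E}{2m_2m_3}. \tag{10}$$

The left side is bounded, so $E=o(m_2)$. Therefore $g_{21}/\sqrt{m_2}=\sqrt{m_2}\,p_2+o(1)=\lambda\tau_2+o(1)$, and (9) gives $A=\lambda\tau_1+o(1)$.

Now apply (6) to $\{1,3\}$. Here $\langle g_{13},p_1\rangle=o(1)$ and $\langle g_{31},p_3\rangle=-\lambda\langle B,\tau_1\rangle+o(1)$. So $\langle A,B\rangle\le-|B|^2+o(1)$. By (10), $B=o(1)$ and $E=o(m_3)$. Thus all the vectors $g_{3l}$ are $o(\sqrt{m_3})$, and $\sqrt{m_3}\,p_3=o(1)$. This contradicts $\sqrt{m_3}\,p_3=-\lambda\tau_3+o(1)$. □

### 3.5. Three Clusters of Comparable Size

Call $w$ *balanced* if $\omega_1<8K\omega_3$. If $w$ is not balanced, every $b\in G_w(r_0)$ has $m_1\ge Km_3$, so Lemma 5 and Proposition 3 apply. If it is balanced, then $m_1\le64Km_3$. In this case we exclude a cone that is not a subspace:

$$\Gamma=\bigcup_{1\le i<j\le3}\{h:\ h_i=\alpha v,\ h_j=\beta R_{ij}v,\ \text{other blocks zero};\ \ \alpha,\beta\ge0,\ v\in\mathbb{R}^d\}.$$

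It contains $W_1$, and it does not change when the blocks are multiplied by positive numbers.

**Lemma 6.** *There is a constant $\eta>0$ such that, if $m_1\le64Km_3$, no vector of $\Gamma$ is $\eta$-extremal.*

*Proof.* Scale the masses so that $m_3=1$, and raise $m_4,\dots,m_k$ to $1$. Both steps preserve the extremality of vectors supported on the first three blocks. The masses, reflections, unit vectors and admissible flows now range over a compact set. So it suffices to rule out $\eta=0$, in which case $p=h$ in Lemma 4.

Let $h_i=\alpha v$ and $h_j=\beta R_{ij}v$, where by symmetry $h_i\ne0$. Some $g_{il}$ is nonzero, so (7) gives $\langle g_{ji},h_j\rangle>0$. Then $h_j\neq0$, and likewise $\langle g_{ij},h_i\rangle>0$. But these two numbers are $-\beta\langle g_{ij},v\rangle$ and $\alpha\langle g_{ij},v\rangle$. □

**Lemma 7.** *For every $C$ there is $\gamma\in(0,1]$, independent of the reflections, with the following property. If a subset $Z$ of a Euclidean unit ball of $\mathbb{R}^{dk}$ satisfies*

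$$|y-y'|\le C\,(\mathrm{dist}(y-y',\Gamma)+\varepsilon)\quad\text{for all }y,y'\in Z, \tag{11}$$

*then $O(\varepsilon^{-(D-\gamma)})$ balls of radius $\varepsilon$ cover $Z$.*

*Proof.* Let $\pi:\mathbb{R}^{dk}\to\mathbb{R}^D$ delete the first block. We claim that there is an integer $L\ge2$, depending only on $C,d,k$, such that whenever a cube of side at least $L\varepsilon$ is cut into $L^D$ equal cubes, one of them misses $\pi(Z)$.

Suppose there is a counterexample for each $L$. Keep only the part of $Z$ above the cube, and rescale the cube to $[0,1]^D$, so that $\varepsilon\le1/L$. Since $W_1\subset\Gamma$, (11) bounds the diameters of these sets. Translate them in the first block and pass to a subsequence, so that the reflections converge and the closures of the sets converge in the Hausdorff metric. The limit set projects onto $[0,1]^D$ and satisfies (11) with $\varepsilon=0$. It is therefore the graph of a Lipschitz map on $[0,1]^D$.

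By Rademacher's theorem, this map is differentiable at some interior point. Every vector $y$ of the tangent space there satisfies $|y|\le C\,\mathrm{dist}(y,\Gamma)$, so the tangent space meets $\Gamma$ only at $0$. Write it as $\{y:\sum_iU_iy_i=0\}$, with $d\times d$ matrices $U_i$. For $i<j\le3$, the matrix $(1-t)U_i+tU_jR_{ij}$ is then invertible for all $t\in[0,1]$. As $\det R_{ij}=-1$, this forces $\det U_i\cdot\det U_j<0$. Three real numbers cannot have pairwise opposite signs, so the claim holds.

Apply the claim $t$ times, until the side of the cubes drops below $L\varepsilon$. Then $\pi(Z)$ is covered by $(L^D-1)^t$ cubes of side $2L^{-t}$. By (11), the part of $Z$ above each has diameter $O(\varepsilon)$. Take $D-\gamma=\log_L(L^D-1)$. □

**Theorem 2.** *For all $d\ge2$ and $k\ge3$ there is $\gamma>0$ such that Algorithm 1 runs in time $\tilde O(n^{D-\gamma})$.*

*Proof.* Only balanced $w$ remain. Cover $G_w(\varepsilon)\cap B$ by $O(1)$ balls of small constant radius centered in it. We may assume that $\varepsilon$ is below that radius. By Lemma 6 and Corollary 2, the part in each ball satisfies (11) in the coordinates $\sqrt{w_i}\,c_i$. Lemma 7 gives $\varepsilon\omega_2M_w(\varepsilon)=O(\omega_2\varepsilon^{1-D+\gamma})=O(n^{D-\gamma})$. Apply Proposition 1. □

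## 4. Particular Cases of Special Interest

### 4.1. Few Clusters ($3\le k\le5$)

With at most five clusters, a whole subspace can be excluded in the balanced case too.

**Lemma 8.** *Let $k\le5$. There is a constant $\eta>0$ such that, if $m_1\le64Km_3$, no vector $h=(v,\lambda\tau_2,-\lambda\tau_3,0,\dots,0)$ is $\eta$-extremal.*

*Proof.* By adding blocks that carry no flow, we may take $k=5$. As in Lemma 6, compactness reduces the claim to $\eta=0$ and $m_3=m_4=m_5=1$. Then $p=h$, and $\lambda\ne0$ by Lemma 3. The inequalities (5)–(7) are now homogeneous, so we scale $g$ and $h$ to make $\lambda=1$. Write $m=m_2$.

By (9), the left side of (6) vanishes for $\{2,3\}$. So $g_{23}=0$. For $i=2,3$, split $g_{i1}$ into $\xi_ih_i$ and a vector of length $\pi_i$ orthogonal to the unit vector $h_i$. Since $g_{i4}+g_{i5}=m_ih_i-g_{i1}$, inequality (5) for $T=\{\{i,4\},\{i,5\}\}$ gives

$$m_i-\xi_i\ge\Big(\frac1{m_i}+\frac12\Big)\big((m_i-\xi_i)^2+\pi_i^2\big).$$

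Hence $\xi_i>0$ and $\pi_i\le m_i/(m_i+2)$.

Let $q$ be the length of the component of $v$ orthogonal to $\tau_1$. We bound $m_1q$ from both sides.

The $\tau_1$-components of $g_{12}$ and $g_{13}$ are $\xi_2$ and $-\xi_3$. So $\langle g_{1i},v\rangle\le\pi_iq$ for some $i\in\{2,3\}$. For this $i$, (7) gives

$$\pi_iq\ge\frac{\xi_i^2+\pi_i^2}{m_1}+\frac{(m_i-\xi_i)^2+\pi_i^2}2\ge\frac{m_i^2}{m_1+2}+\frac{m_1+2}{2m_1}\pi_i^2\ge\pi_im_i\sqrt{2/m_1}.$$

The third expression is positive, so $\pi_i>0$ and

$$m_1q\ge\sqrt{2m}. \tag{12}$$

Equality requires $m_i=1$, $m_1=m$ and $\pi_i=\sqrt{2m}/(m+2)$. For $1\le m\le3$ this value exceeds $1/3=m_i/(m_i+2)$, so (12) is strict in that range.

Put $z=g_{14}+g_{15}$. From $m_1v=g_{12}+g_{13}+z$ we have $m_1q\le\pi_2+\pi_3+|z|$. Inequality (7) at the first block, together with $\xi_i-\xi_i^2/m_i\le m_i/4$, gives

$$\frac{\pi_2^2}m+\pi_3^2+\frac{|z|^2}2\le\frac{m+1}4 .$$

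If $m\le3$, the Cauchy–Schwarz inequality yields $(m_1q)^2\le(m+3)(m+1)/4\le2m$, against the strict form of (12). If $m>3$, it yields $\pi_3+|z|\le\sqrt{3(m+1)}/2<\sqrt m$, while $\pi_2\le m/(m+2)\le\sqrt{m/8}$. As $1+1/\sqrt8<\sqrt2$, this contradicts (12). □

**Theorem 3.** *For $d\ge2$ and $k\in\{3,4,5\}$, Algorithm 1 runs in time $\tilde O(n^{D-1})$.*

*Proof.* The hypothesis of Proposition 3 holds by Lemma 8 when $w$ is balanced, and by Lemma 5 when it is not. Apply Proposition 1. □

### 4.2. Many Clusters

For large $k$ we exclude a number of directions proportional to $k$. Suppose that a center moves in a direction $v$, and that its neighbors move so as to keep their common boundaries with it in place. The mean of the cell can follow the center only through points exchanged with the other cells. We find many cells for which all such points lie almost orthogonally to $v$, as seen from the center.

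Write $|u|_\infty=\max_i|u_i|$.

**Lemma 9.** *There is an absolute constant $C_0$ such that, for all $d$ and $0<\theta\le1/10$, some $\zeta=\zeta(d,\theta)>0$ has the following property. Let $b_1,\dots,b_k\in\mathbb{R}^d$ have pairwise distances at least $\Delta>0$. Then there are $\lfloor\zeta k\rfloor$ indices $i$, with unit vectors $v_i$ and pairwise disjoint index sets $J_i\ni i$, such that*

$$|\langle x-c_i,v_i\rangle|\le C_0\theta\,|x-c_i| \tag{13}$$

*whenever $|c-b|_\infty\le\theta\Delta$ and both $c_i$ and some $c_q$ with $q\notin J_i$ are nearest centers of $x\in\mathbb{R}^d$.*

*Proof.* In this proof $O(\theta)$ has an absolute constant, and all other constants depend only on $d$ and $\theta$. Passing from $b$ to $c$ changes the direction between two centers by $O(\theta)$, and their distance by a factor in $[0.8,1.2]$. Let $e_{ij}$ be the unit vector from $c_i$ toward $c_j$. Divide the unit sphere into $\chi$ classes of diameter at most $\theta$, and put $\nu=2^\chi+1$. We may assume $k\ge\nu$.

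We describe two kinds of regions. Each region yields one index $i$, and $J_i$ consists of the indices of the points $b_q$ in the region. We then find many disjoint regions.

*Crowded balls.* Let $\rho_a$ be the least radius of a closed ball around $b_a$ that holds $\nu$ of the points. The ball of radius $\rho_a/\theta$ around $b_a$ is called *crowded*. Label each of the $\nu$ points by the set of classes of its directions to the other $\nu-1$. Two points $b_l,b_i$ have the same label. So the direction from $b_l$ to $b_i$ shares a class with the direction $v_i$ from $b_i$ to some $b_j$.

Thus $e_{ij}$ and $-e_{il}$ are within $O(\theta)$ of $v_i$. For $q\notin J_i$, both $|c_j-c_i|$ and $|c_l-c_i|$ are $O(\theta)|c_q-c_i|$. If $c_i$ and $c_q$ are nearest to $x$, then $|c_q-c_i|\le2|x-c_i|$, so

$$\langle x-c_i,e_{ij}\rangle\le|c_j-c_i|/2=O(\theta)|x-c_i|.$$

The same holds with $l$ in place of $j$, and (13) follows.

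*Long annuli.* Call an annulus centered at $z$ *long* if it contains $2\chi+3$ of the points whose distances to $z$ grow by factors of at least $1/\theta$. Leave out the first and the last. Three of the others, $b_l,b_i,b_j$ in order of distance, have their directions from $z$ in one class. Let $v_i$ be the direction from $z$ to $b_i$. If $b_q$ lies beyond the annulus, the previous argument applies unchanged.

If $b_q$ lies in the hole, then $e_{ql}$ and $e_{qi}$ are within $O(\theta)$ of $v_i$, and $|c_l-c_q|=O(\theta)|c_i-c_q|$. Put $\rho=|x-c_i|=|x-c_q|\ge|c_i-c_q|/2$. Since $x$ is equidistant from $c_i$ and $c_q$, and no closer to $c_l$,

$$|\langle x-c_i,e_{qi}\rangle|=\langle x-c_q,e_{qi}\rangle\le\langle x-c_q,e_{ql}\rangle+O(\theta)\rho\le\tfrac12|c_l-c_q|+O(\theta)\rho=O(\theta)\rho.$$

Again (13) follows.

*Finding disjoint regions.* Select disjoint crowded balls greedily, in order of increasing radius, and let $Z$ be the set of their centers. Then

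$$\mathrm{dist}(b_a,Z)\le2\rho_a/\theta\quad\text{for every } a. \tag{14}$$

We show that there are $\Omega(k)-O(|Z|)$ disjoint long annuli. One of the two families then has $\Omega(k)$ members, as required.

Let $s$ range over the integer powers of two. Put $Z_s=Z$ for all sufficiently small $s$. Thereafter let $Z_s$ be a maximal subset of $Z_{s/2}$ with pairwise distances at least $s$. Every point of $Z$ is within $2s$ of $Z_s$. For $z\in Z_s$ define the *ring* $A(z,s)=\{y:4s\le|y-z|<8s\}$. Call it *clean* if no other point of $Z_s$ is within $100s$ of $z$.

- *Only $O(|Z|)$ rings are not clean.* If two points of $Z_s$ are within $100s$, one of them is missing from $Z_{128s}$. A given point lies in $Z_s\setminus Z_{128s}$ for at most seven values of $s$, and it has $O(1)$ points of $Z_s$ within $100s$.

- *Distinct clean rings are disjoint.* Suppose that $A(z,s)$ meets $A(z',s')$, with $s\le s'$. Then $z\ne z'$ and $|z-z'|<16s'$. A point of $Z_{s'}$ within $2s'$ of $z$ must be $z'$, so $100s<|z-z'|\le2s'$. This puts $A(z,s)$ inside the hole of $A(z',s')$, a contradiction.

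- *At least $\Omega(k-|Z|)$ rings contain one of the points.* For $b_a\notin Z$, take the largest $s$ with $\mathrm{dist}(b_a,Z_s)\ge4s$. Then $\mathrm{dist}(b_a,Z_s)\le\mathrm{dist}(b_a,Z_{2s})<8s$, so $b_a$ lies in some $A(z,s)$. Assign it to that ring. Since $\mathrm{dist}(b_a,Z)\ge2s$, (14) gives $\rho_a\ge\theta s$. Covering the ring by sets of diameter less than $\theta s$ shows that it is assigned $O(1)$ points.

The clean rings form $O(|Z|)$ runs, each with one center and consecutive values of $s$. A portion of a run containing a large enough constant number of occupied rings is a long annulus. Cutting the runs into such portions wastes $O(1)$ occupied rings per run, and leaves $\Omega(k)-O(|Z|)$ disjoint long annuli. □

Fix $\theta=1/(4000\,C_0d^2)$, where we take $C_0\ge1$. Then $\zeta$ depends on $d$ only. By Lemma 1, Lemma 9 applies to every $b\in G_w(\varepsilon)$ with $\Delta=n^{-1/2}$. Let $W$ consist of the vectors $h$ such that, for each selected index $i$ and some $\lambda_i\in\mathbb{R}$,

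$$h_i=\lambda_iv_i,\qquad h_q=\lambda_iR_{iq}v_i\quad(q\in J_i\setminus\{i\}),$$

and all other blocks vanish. The sets $J_i$ are disjoint, so $\dim W=\lfloor\zeta k\rfloor$.

**Lemma 10.** *There is a constant $r>0$ with the following property. If $\varepsilon\le r$ and $c,c'\in G_w(\varepsilon)$ satisfy $|c-b|_\infty,|c'-b|_\infty\le r/\sqrt n$, then*

$$|c-c'|_\infty=O(\mathrm{dist}_\infty(c-c',W)+\varepsilon).$$

*Proof.* Put $\delta=c'-c$ and $t=|\delta|_\infty\le2r/\sqrt n$. We may assume that $|\delta-h|_\infty\le rt$ for some $h\in W$, and must show that $t=O(\varepsilon)$.

Fix a selected $i$, and let $X$ and $X'$ be the $i$-th cells of $c$ and $c'$. For small $r$, Corollary 1 gives $|X|,|X'|\le2|X\cap X'|$. By (2),

$$|X\cap X'|\,\delta_i=\sum_{x\in X'\setminus X}(x-c_i')-\sum_{x\in X\setminus X'}(x-c_i)+O\big(\varepsilon\sqrt{|X|}\big). \tag{15}$$

Let $x\in X\setminus X'$. By continuity, the segment from $c$ to $c'$ contains a tuple $c''$ for which both $c''_i$ and some other $c''_q$ are nearest to $x$. Their common distance $\rho$ to $x$ is $\Omega(n^{-1/2})$, so $t=O(r\rho)$. We distinguish two cases.

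- *$q\notin J_i$.* For small $r$, (13) at $c''$ gives $|\langle x-c_i,v_i\rangle|\le2C_0\theta|x-c_i|$. Lemma 2 applies at $c$ with $s=2t$. So the sum of $|\langle x-c_i,v_i\rangle|$ over these points is at most $384\,C_0\theta d^2t|X|+O(\varepsilon\sqrt{|X|})$.

- *$q\in J_i$.* Put $u=c''-c$ and $e=(x-c''_i)/\rho$. Then $(x-c''_q)/\rho=R_{iq}e+O(r)$. Also $u_q=R_{iq}u_i+O(rt)$, because $\delta$ is close to $W$. Hence
$$|x-c_q|-|x-c_i|=\langle R_{iq}e,u_q\rangle-\langle e,u_i\rangle+O(rt+t^2/\rho)=O(rt).$$
Lemma 2 applies with $s=O(rt)$, so these points contribute $O(rt|X|+\varepsilon\sqrt{|X|})$.

The set $X'\setminus X$ is treated symmetrically. Now (15) gives

$$|\langle\delta_i,v_i\rangle|\le\big(1536\,C_0\theta d^2+O(r)\big)t+O(\varepsilon)\le t/2+O(\varepsilon)$$

for small $r$. On the other hand, $t\le\max_i|\lambda_i|+rt\le\max_i|\langle\delta_i,v_i\rangle|+2rt$. So $t=O(\varepsilon)$. □

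The constant $r$ may depend on $k$. What matters is that $\theta$ does not, and this is so because the constants of Lemma 2 do not involve $k$.

**Theorem 4.** *Algorithm 1 runs in time $\tilde O\big(n^{dk+1-\lfloor\zeta k\rfloor/2}\big)$, where $\zeta>0$ depends only on $d$.*

*Proof.* Put $f=\lfloor\zeta k\rfloor\le k$. By Proposition 1, it suffices to prove $M_w(\varepsilon)=O(n^{dk-f/2})$. If $\varepsilon>r/\sqrt n$, the trivial bound $O(\varepsilon^{-dk})$ does this.

Otherwise, cover $G_w(\varepsilon)\cap B$ by $O\big(\prod_i(n/w_i)^{d/2}\big)$ balls of radius $r/\sqrt n$ in the norm $|\cdot|_\infty$, centered in $G_w(\varepsilon)$. Fact 3 holds for this norm too. So, by Lemma 10, the part in each ball is covered by

$$O\big((\varepsilon\sqrt n)^{-(dk-f)}\big)=O\big(n^{(dk-f)/2}\big)$$

balls of radius $\varepsilon$ in that norm, where we used $\varepsilon=\Omega(1/n)$. Each of these is covered by $O\big(\prod_iw_i^{d/2}\big)$ balls of radius $\varepsilon$ in the norm $\|\cdot\|$. The product of the three counts is $O(n^{dk-f/2})$. □

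*Proof of Theorem 1.* Fix $d$. There is $k_0$ such that, for $k\ge k_0$, the exponent in Theorem 4 is strictly less than $d(k-1)-\zeta k/4$. For the finitely many $k$ with $3\le k<k_0$, Theorem 2 gives savings $\gamma(d,k)>0$. Let $\gamma_d$ be the least of $\zeta/4$ and the numbers $\gamma(d,k)/(2k)$. The slack in the exponents absorbs the logarithms. The bound for $k\le5$ is Theorem 3. The statement on the number of optimal partitions holds because the algorithm evaluates all of them. □

Table 1 compares the exponents.

| | Inaba et al. [2] | Tîrnăucă et al. [1] | From Onn–Schulman [3] | Algorithm 1 |
|---|---|---|---|---|
| $k=3$ | $3d+1$ | $\min\{2d+4,\,3d\}$ | $2d+1$ | $2d-1$ |
| $k=4$ | $4d+1$ | $3d+5$ | $3d+2$ | $3d-1$ |
| $k=5$ | $5d+1$ | $4d+6$ | $4d+3$ | $4d-1$ |
| any $k\ge3$ | $dk+1$ | $d(k-1)+k+1$ | $d(k-1)+k-2$ | $d(k-1)-\gamma_dk$ |

Table 1: Exponent of $n$ in the running time, ignoring logarithmic factors.

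## 5. Conclusion

An exact $k$-means algorithm need not list all Voronoi partitions. The nearly optimal tuples of centers form a much smaller set, and a plain subdivision of the space of centers follows that set closely enough to profit from it. For example, three clusters in the plane can be found in time $\tilde O(n^3)$, compared with $O(n^6)$ in [1] and $O(n^5)$ through [3].

The results are asymptotic, and we have not implemented the algorithm. The constant $\gamma_d$ given by the proof is very small, and we have not estimated it, since it comes in part from compactness. We claim no improvement for $k=2$. It remains open whether the exponent $d(k-1)-1$ can be reached for every $k\ge3$. Theorems 3 and 4 show that it can for $k\le5$ and for all $k$ large in terms of $d$.
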